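# A short proof of the sensitivity formulas for principal Hessian directions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Prendergast and Smith found closed forms for the rate at which point-mass contamination rotates the response-based and residual-based principal Hessian directions out of the dimension reduction subspace. We prove both formulas with one elementary argument. An exact identity for the contaminated Hessian matrix is multiplied by a projection on one side and a vector on the other, and a limit is taken. No series expansion, matrix derivative or eigenvector perturbation formula is needed. The argument also shows how the formulas should be read when eigenvalues are repeated.

## Contents

1. Introduction
2. Principal Hessian directions
3. Perturbation of an estimated direction
4. Influence on the PHD directions
5. Conclusion

Appendix A: Technical details

## 1. Introduction

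Dimension reduction methods built from sample moments can be misled by a few observations, and influence functions help to identify which ones. Since these methods usually end with an eigen-analysis, the standard derivation first differentiates a matrix estimator and then differentiates its eigenvectors. Much of this calculation is discarded when only the distance to a subspace matters. This paper shows that both stages can be avoided for principal Hessian directions (PHD, [9]).

We work with a scalar response $Y$ and a predictor $X\in\mathbb R^p$ related by

$$Y=f(\mathcal B^\top X,\eta), \tag{1}$$

where $\mathcal B$ is a $p\times K$ matrix of rank $K$, the link $f$ is unknown, and the error $\eta$ has mean zero and is independent of $X$. The target of estimation is the column space $\mathcal S$ of $\mathcal B$, known as the effective dimension reduction (e.d.r.) space [8].

Li [9] proposed a version of PHD based on the response and another based on least squares residuals; see also Cook [3]. Prendergast and Smith [12, Theorem 4.1] gave a sensitivity formula for each. Their proof expands a third-moment matrix, differentiates the inverse covariance matrix, and combines the results into the influence function of the Hessian estimator. It then imports the general influence function of an eigenvector with a simple eigenvalue (see, e.g., [4; 5]). The residual-based version requires a second expansion, which they give in outline.

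We know of no other proof of this theorem. Prendergast [11] obtained the average of the squared response-based sensitivities, with repeated eigenvalues allowed, by inserting the matrix influence function of [12] into a power series for the spectral projection. Prendergast and Smith [13] later studied a different measure which, as described in [14], is based on squared canonical correlations.

The proof below combines two familiar ideas. The first is Li's observation [9] that, for normal predictors, a linear change in the response leaves the average Hessian matrix unchanged. We apply it to the change that contamination causes in the fitted values, which gives one exact identity for both versions. The second is to project an eigenvalue equation onto the complement of the unperturbed subspace. This step underlies the $\sin\Theta$ theorem of Davis and Kahan [6] and the exact formulas of Lyu and Wang [10]. The sensitivity formulas themselves are due to [12], and our contribution is the shorter route to them.

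## 2. Principal Hessian directions

For a distribution $F$ of $(Y,X)$, let $\mu_F$ and $\Sigma_F$ be the mean and covariance matrix of $X$. Both versions of PHD use the eigenvectors of

$$H(F)=\Sigma_F^{-1}\,E_F\{R_F(Y,X)(X-\mu_F)(X-\mu_F)^\top\}\,\Sigma_F^{-1}. \tag{2}$$

The $y$-based version takes $R_F(y,x)=y-E_F(Y)$. The $r$-based version takes $R_F$ to be the ordinary least squares (OLS) residual

$$r_F(y,x)=y-E_F(Y)-(x-\mu_F)^\top\Sigma_F^{-1}\operatorname{cov}_F(X,Y).$$

In either case,

$$E_F\{R_F(Y,X)\}=0\quad\text{and}\quad R_F(y,x)-y\ \text{ is an affine function of }x. \tag{3}$$

These two properties allow the versions to be treated together.

Let $G$ be the distribution of $(Y,X)$ under (1). At $G$, write $\mu=E(X)$, $\Sigma=\operatorname{cov}(X)$, $\mu_y=E(Y)$ and $\Sigma_{xy}=\operatorname{cov}(X,Y)$. When $X$ is normal, the two versions of (2) agree at $G$ (see [9], or (7) below). Their common value is the average Hessian matrix

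$$H=\Sigma^{-1}E\{(Y-\mu_y)(X-\mu)(X-\mu)^\top\}\Sigma^{-1}.$$

## 3. Perturbation of an estimated direction

Fix a point $(y_0,x_0)\in\mathbb R^{p+1}$ and let $\Delta_{(y_0,x_0)}$ be the unit mass there. Following Hampel [7], we perturb $G$ along the path

$$G_\epsilon=(1-\epsilon)G+\epsilon\Delta_{(y_0,x_0)},\qquad 0\le\epsilon<1. \tag{4}$$

A direction that moves within $\mathcal S$ is still a valid e.d.r. direction, so only its component outside $\mathcal S$ is measured. The next definition is from [12], where it is adapted from a coefficient of Bénasséni [1]. Let $P_{\mathcal S}$ be the orthogonal projection onto $\mathcal S$.

**Definition 3.1.** *Let $b_k$ be a functional whose values are unit vectors, and let $\theta_{\epsilon,k}\in[0,\pi/2]$ be the angle that $b_k(G_\epsilon)$ makes with $\mathcal S$. Its Relative Increase in absolute Sine (RIS) is*

$$\operatorname{RIS}(b_k,G;y_0,x_0)=\lim_{\epsilon\downarrow0}\frac{\sin\theta_{\epsilon,k}}{\epsilon}=\lim_{\epsilon\downarrow0}\frac{\|(I_p-P_{\mathcal S})\,b_k(G_\epsilon)\|}{\epsilon}.$$

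## 4. Influence on the PHD directions

The following condition collects the standing assumptions of [12]. Its moment requirement says only that the expectations defining $H$ exist.

**Condition 4.1.** *Under $G$, model (1) holds, $X\sim N_p(\mu,\Sigma)$ with $\Sigma$ positive definite, and $E\{|Y|(1+\|X\|^2)\}<\infty$. The matrix $H$ has exactly $K$ nonzero eigenvalues $\lambda_1,\dots,\lambda_K$, with orthonormal eigenvectors $\gamma_1,\dots,\gamma_K$ that span $\mathcal S$.*

The moments of $G_\epsilon$ are continuous in $\epsilon$, so $H(G_\epsilon)\to H$ and the eigenvalues converge as well. The $k$th PHD direction at $G_\epsilon$ means a unit eigenvector of $H(G_\epsilon)$ whose eigenvalue tends to $\lambda_k$, a labelling that is implicit in [12]. We denote it by $b_k^y(G_\epsilon)$ or $b_k^r(G_\epsilon)$, according to the version. The theorem is proved in the Appendix (A.1–A.2).

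**Theorem 4.1** (Prendergast and Smith [12]). *Assume Condition 4.1. If $\lambda_k$ is a repeated eigenvalue, assume also that the direction in question tends to $\gamma_k$, up to sign, as $\epsilon\downarrow0$. Then*

$$\operatorname{RIS}(b_k^y,G;y_0,x_0)=\|(I_p-P_{\mathcal S})\Sigma^{-1/2}\alpha_{y,k}\|/|\lambda_k|,$$

$$\operatorname{RIS}(b_k^r,G;y_0,x_0)=\|(I_p-P_{\mathcal S})\Sigma^{-1/2}\alpha_{r,k}\|/|\lambda_k|,$$

*where, with $z_0=\Sigma^{-1/2}(x_0-\mu)$,*

$$\alpha_{y,k}=\left\{(y_0-\mu_y)\gamma_k^\top\Sigma^{-1/2}z_0-\lambda_k\gamma_k^\top\Sigma^{1/2}z_0-\gamma_k^\top\Sigma^{-1}\Sigma_{xy}\right\}z_0-(y_0-\mu_y)\Sigma^{-1/2}\gamma_k,$$

$$\alpha_{r,k}=\left\{r_G(y_0,x_0)\gamma_k^\top\Sigma^{-1/2}z_0-\lambda_k\gamma_k^\top\Sigma^{1/2}z_0\right\}z_0-r_G(y_0,x_0)\Sigma^{-1/2}\gamma_k.$$

*Remark* 4.1. The clause on repeated eigenvalues is not stated in [12], but it excludes no case proved there, because that proof divides by $\lambda_k-\lambda_j$ for every $j\ne k$. Example 4.1 shows that the formulas can fail without the clause.

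*Remark* 4.2. Once $H$ is known to have column space $\mathcal S$, the proof uses little of normality. The $y$-based formula needs only $\Sigma^{-1}\Sigma_{xy}\in\mathcal S$. The $r$-based formula needs only that the third central moments of $X$ exist and vanish.

Two examples follow, with the calculations given in the Appendix (A.3).

*Example* 4.1. Let $X\sim N_3(0,I_3)$ and $Y=(X_1^2+X_2^2)/2+\eta$, so that $H=\operatorname{diag}(1,1,0)$. Take $y_0=1$ and $x_0=(1,1,1)^\top$. For either version, the two perturbed directions have RIS values $0$ and $\sqrt2$, and they tend to

$$v=(1,-1,0)^\top/\sqrt2\quad\text{and}\quad w=(1,1,0)^\top/\sqrt2.$$

Theorem 4.1 returns these values when $\gamma_1=v$ and $\gamma_2=w$. The first two coordinate vectors are also eigenvectors of $H$, but inserting them in the formulas would give $1$ and $1$.

*Example* 4.2. Let $\mu=0$, $\Sigma=I_p$ and $x_0\perp\mathcal S$. It was noted in [12, Example 4.1] that the $r$-based RIS is then zero. The identity behind our proof shows more: the $r$-based directions span $\mathcal S$ exactly for all sufficiently small $\epsilon$.

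## 5. Conclusion

Both sensitivity formulas follow from one exact identity, equation (7) below. The two versions differ only in the values substituted at the last step. This also explains the extra term in $\alpha_{y,k}$: the centred response can be correlated with $X$, whereas the OLS residual cannot.

Projecting before taking the limit removes the need to differentiate the inverse covariance matrix, the OLS fit or the eigenvector, since continuity of each is enough. Movement within $\mathcal S$ is never calculated, and so differences between the nonzero eigenvalues never appear.

## Appendix A: Technical details

### *A.1. Preliminaries*

Translating $X$ and $x_0$ by the same vector changes neither (2) nor the claimed formulas, so we take $\mu=0$. Write $E$ for expectation under $G$, and put $Q=I_p-P_{\mathcal S}$. For every real affine function $a$,

$$QH=0,\qquad Q\Sigma^{-1}\Sigma_{xy}=0,\qquad E\{a(X)(XX^\top-\Sigma)\}=0. \tag{5}$$

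The first equality holds because $H$ has column space $\mathcal S$. For the second, which goes back to Brillinger [2], note that $Q\Sigma^{-1}X$ and $\mathcal B^\top X$ are jointly normal with cross-covariance $Q\mathcal B=0$. Thus $Q\Sigma^{-1}X$ is independent of $(\mathcal B^\top X,\eta)$, and hence of $Y$. The third holds because $E(XX^\top)=\Sigma$ and the odd moments of $X$ vanish.

Fix either version of PHD. Let $E_\epsilon$, $\Sigma_\epsilon$, $R_\epsilon$ and $H_\epsilon$ denote the quantities of Section 2 at $G_\epsilon$, and set

$$\rho_\epsilon=R_\epsilon(y_0,x_0),\qquad c_\epsilon=E_\epsilon(R_\epsilon X).$$

Under $G_\epsilon$ the predictor has mean $\epsilon x_0$ and positive definite covariance matrix

$$\Sigma_\epsilon=(1-\epsilon)(\Sigma+\epsilon x_0x_0^\top). \tag{6}$$

The raw moments of $G_\epsilon$ are affine in $\epsilon$, so $\Sigma_\epsilon^{-1}$, $\rho_\epsilon$, $c_\epsilon$ and $H_\epsilon$ are continuous at $\epsilon=0$.

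Let $b_\epsilon$ be the $k$th direction, signed so that $b_\epsilon^\top\gamma_k\ge0$, and let $\ell_\epsilon\to\lambda_k$ be its eigenvalue. Then $b_\epsilon\to\gamma_k$. For repeated $\lambda_k$ this is assumed. For simple $\lambda_k$ it follows from compactness of the unit sphere, since every limit point $b$ satisfies $Hb=\lambda_kb$ and $b^\top\gamma_k\ge0$.

### *A.2. Proof of Theorem 4.1 for both versions*

By (2), $\Sigma_\epsilon H_\epsilon\Sigma_\epsilon=E_\epsilon\{R_\epsilon(X-\epsilon x_0)(X-\epsilon x_0)^\top\}$. Multiply out the product. Since $E_\epsilon(R_\epsilon)=0$, its constant term $\epsilon^2x_0x_0^\top$ may be replaced by $-\Sigma$, giving

$$\Sigma_\epsilon H_\epsilon\Sigma_\epsilon=E_\epsilon\{R_\epsilon(XX^\top-\Sigma)\}-\epsilon(x_0c_\epsilon^\top+c_\epsilon x_0^\top).$$

By (3), $R_\epsilon$ differs from $Y-\mu_y$ by an affine function of $X$. Hence (5) gives $E\{R_\epsilon(XX^\top-\Sigma)\}=\Sigma H\Sigma$ for every $\epsilon$. Splitting $E_\epsilon$ according to (4) now yields the exact identity

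$$\Sigma_\epsilon H_\epsilon\Sigma_\epsilon=(1-\epsilon)\Sigma H\Sigma+\epsilon N_\epsilon,\qquad N_\epsilon=\rho_\epsilon(x_0x_0^\top-\Sigma)-x_0c_\epsilon^\top-c_\epsilon x_0^\top. \tag{7}$$

Multiply (7) by $Q\Sigma^{-1}$ on the left and by $\Sigma_\epsilon^{-1}b_\epsilon$ on the right. Using $H_\epsilon b_\epsilon=\ell_\epsilon b_\epsilon$, $QH=0$ and (6), we obtain

$$(1-\epsilon)\ell_\epsilon\left\{Qb_\epsilon+\epsilon(x_0^\top b_\epsilon)Q\Sigma^{-1}x_0\right\}=\epsilon\,Q\Sigma^{-1}N_\epsilon\Sigma_\epsilon^{-1}b_\epsilon .$$

Divide by $\epsilon(1-\epsilon)\ell_\epsilon$, which is nonzero for small $\epsilon>0$, and let $\epsilon\downarrow0$. Then

$$\frac{Qb_\epsilon}{\epsilon}\longrightarrow\frac1{\lambda_k}Q\Sigma^{-1}\left\{N_0\Sigma^{-1}\gamma_k-\lambda_k(x_0^\top\gamma_k)x_0\right\}. \tag{8}$$

The pair $(\rho_0,c_0)$ is $(y_0-\mu_y,\Sigma_{xy})$ for the $y$-based version and $(r_G(y_0,x_0),0)$ for the $r$-based version. In both cases $Q\Sigma^{-1}c_0=0$ by (5), so the last term of $N_0$ drops out and the limit in (8) equals

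$$\frac1{\lambda_k}Q\Sigma^{-1}\left[\left\{\rho_0\gamma_k^\top\Sigma^{-1}x_0-\lambda_k\gamma_k^\top x_0-\gamma_k^\top\Sigma^{-1}c_0\right\}x_0-\rho_0\gamma_k\right].$$

Since $x_0=\Sigma^{1/2}z_0$, the vector in square brackets is $\Sigma^{1/2}\alpha_{y,k}$ or $\Sigma^{1/2}\alpha_{r,k}$, respectively. Taking norms proves the theorem. $\square$

### *A.3. Calculations for Examples 4.1 and 4.2*

In Example 4.1 we have $y_0=\mu_y=1$ and $\Sigma_{xy}=0$. It follows that $E_\epsilon(Y)=1$ and $E_\epsilon\{(Y-1)X\}=0$. Both versions therefore have $R_\epsilon=Y-1$ and $N_\epsilon=0$. Put

$$A=(I_3+\epsilon x_0x_0^\top)^{-1}=I_3-\frac{\epsilon}{1+3\epsilon}x_0x_0^\top .$$

As $H=vv^\top+ww^\top$ and $Av=v$, equations (6) and (7) give

$$(1-\epsilon)H_\epsilon=vv^\top+(Aw)(Aw)^\top,\qquad Aw=w-\frac{\sqrt2\,\epsilon}{1+3\epsilon}\,x_0 .$$

The vectors $v$ and $Aw$ are orthogonal, so the two directions are $v$ and $Aw/\|Aw\|$. Their third coordinates give the RIS values $0$ and $\sqrt2$. For a unit vector $\gamma_k\in\mathcal S$, both formulas in Theorem 4.1 reduce to $|\gamma_k^\top x_0|$, from which the remaining claims follow.

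In Example 4.2, the OLS normal equations give $c_\epsilon=0$. Since $x_0^\top\gamma_k=0$, we have $\Sigma_\epsilon\gamma_k=(1-\epsilon)\gamma_k$ and $N_\epsilon\gamma_k=-\rho_\epsilon\gamma_k$. By (7),

$$H_\epsilon\gamma_k=\frac{(1-\epsilon)\lambda_k-\epsilon\rho_\epsilon}{(1-\epsilon)^2}\,\gamma_k,\qquad k=1,\dots,K.$$

These $K$ eigenvalues tend to $\lambda_1,\dots,\lambda_K$ and the others tend to zero. For small $\epsilon$, the $K$ PHD directions therefore span $\mathcal S$.
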